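# Singular Value Thresholding with Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider the operator

$$\mathbf{Prox}_{g,\ell}^{\sigma}(\mathbf B)=\arg\min_{\mathbf X}\sum_{i=1}^m g(\sigma_i(\mathbf X))+\sum_{i=1}^m \ell(\sigma_i(\mathbf X-\mathbf B)),$$

in which the penalty $g$ and the nondecreasing loss $\ell$ may both be nonconvex. For $\ell(y)=y^2/2$ it is the Generalized Singular Value Thresholding (GSVT) operator of Lu et al., which reduces to one SVD and $m$ scalar problems. The same reduction is known for every convex $\ell$. We determine how far it extends. It holds for all concave nondecreasing penalties if and only if $\ell$ is *sigmoidal*, that is, first convex and then concave. This covers the Cauchy, Welsch, Tukey and Geman–McClure losses. It holds for all nondecreasing penalties if and only if, in addition, the midpoints of the superlevel intervals of $\ell'$ do not decrease with the level. It holds for all lower bounded penalties if and only if $\ell$ is convex. We also obtain a Mirsky inequality for nonconvex losses, an extension to nonseparable penalties, and a solver for the scalar problem.

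## Introduction

Many methods for low rank recovery repeatedly approximate a given matrix under a penalty on the singular values. With the nuclear norm, this step is Singular Value Thresholding (Cai, Candès, and Shen 2010). Concave penalties such as the $\ell_p$ quasi-norm, SCAD, MCP and the logarithm shrink large singular values less. To handle them, Lu et al. (2015) studied the problem

$$\min_{\mathbf X\in\mathbb R^{m\times n}}\sum_{i=1}^m g(\sigma_i(\mathbf X))+\frac12\|\mathbf X-\mathbf B\|_F^2,\tag{1}$$

where $m\le n$ and $\sigma_1\ge\dots\ge\sigma_m$ are the singular values. Their main theorem says that, for any lower bounded $g$, problem (1) is solved by applying the scalar proximal operator of $g$ to each singular value of $\mathbf B$.

The quadratic term in (1) is sensitive to a few large singular values of the residual, such as those created by a few grossly corrupted columns. The usual remedy in robust estimation is a loss that flattens out (Black and Rangarajan 1996); Table 1 lists common choices. Applying such a loss $\ell$ to the singular values of the residual gives

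$$\min_{\mathbf X\in\mathbb R^{m\times n}}\sum_{i=1}^m g(\sigma_i(\mathbf X))+\sum_{i=1}^m\ell(\sigma_i(\mathbf X-\mathbf B)).\tag{2}$$

Table 1: Some losses and the smallest class containing each (see Definition 2). The point $a$ separates the convex part from the concave part.

| Loss | Formula $\ell(y)$, $y\ge0$ | $a$ | Class |
|---|---|---|---|
| Quadratic | $y^2/2$ | $\infty$ | convex |
| Truncated quadratic | $\min(y^2,1)/2$ | $1$ | right-leaning |
| Andrews | $1-\cos(\min(y,\pi))$ | $\pi/2$ | right-leaning |
| Tukey | $(1-(1-y^2)_+^3)/6$ | $1/\sqrt5$ | sigmoidal |
| Cauchy | $\log(1+y^2)/2$ | $1$ | sigmoidal |
| Welsch | $1-\exp(-y^2/2)$ | $1$ | sigmoidal |
| Geman–McClure | $y^2/(1+y^2)$ | $1/\sqrt3$ | sigmoidal |
| Power | $y^\theta$, $0<\theta<1$ | $0$ | sigmoidal |

The scalar counterpart of (2) is

$$\mathbf{Prox}_{g,\ell}(b)=\arg\min_{x\ge0}f_b(x),\qquad f_b(x)=g(x)+\ell(|x-b|).\tag{3}$$

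Given an SVD $\mathbf B=\mathbf U\,\mathrm{Diag}(\boldsymbol\sigma(\mathbf B))\mathbf V^T$, we ask when (2) is solved by the thresholded matrix

$$\mathbf X^*=\mathbf U\,\mathrm{Diag}(\boldsymbol\varrho^*)\mathbf V^T,\qquad \varrho_i^*\in\mathbf{Prox}_{g,\ell}(\sigma_i(\mathbf B)).\tag{4}$$

Several works go beyond (1). Drusvyatskiy and Kempton (2015) describe the proximal operator of an arbitrary spectral function, and Bùi, Bùi, and Clason (2025) do so for Bregman distances in an abstract setting. Yu and Schuurmans (2011) treat combinations of unitarily invariant norms and the rank. The closest result is that of Deng, Li, and Zhang (2026, Theorem 3.2), who allow any spectral penalty and any fidelity term that is monotone under weak majorization. For the fidelity term in (2), their hypothesis means that $\ell$ is convex, so only the first row of Table 1 is covered. Exchanging $\mathbf X$ and $\mathbf B-\mathbf X$ covers convex nondecreasing $g$. When $g$ and $\ell$ are both concave and nondecreasing, (4) follows from the inequality of Rotfel'd (1969); see also Thompson (1976). None of these results applies as stated to, say, the logarithm penalty with the Cauchy loss.

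Some condition on $\ell$ is needed. Take $g(x)=\sqrt x$, $\ell(y)=\frac32\lceil y/6\rceil$ and

$$\mathbf B=\begin{bmatrix}9&0\\0&1\end{bmatrix},\qquad \widehat{\mathbf X}=\frac18\begin{bmatrix}27&3\sqrt{15}\\3\sqrt{15}&5\end{bmatrix}.$$

Here $\min f_9=3$ and $\min f_1=1$, so (4) has objective value $4$. But $\widehat{\mathbf X}$ and $\mathbf B-\widehat{\mathbf X}$ have singular values $(4,0)$ and $(6,0)$, so $\widehat{\mathbf X}$ has objective value $7/2$.

This paper gives necessary and sufficient conditions on $\ell$ for (4) to solve (2), for each of three classes of penalties: lower bounded, nondecreasing, and concave nondecreasing. The argument of Lu et al. rests on the monotonicity of the scalar proximal operator, which fails for nonconvex losses. We use two other tools. One is a factorization of every sigmoidal function as the infimal convolution of a convex and a concave function. The other is a nonconvex version of Mirsky's inequality. Both also apply to nonseparable penalties. Finally, we extend the scalar solver of Lu et al. to robust losses.

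## Generalized Singular Value Thresholding with Nonconvex Losses

### Problem Reformulation

Throughout, the sizes $2\le m\le n$ are fixed but arbitrary, and $\mathbb R_+=[0,\infty)$. A *penalty* is a lower bounded function $g:\mathbb R_+\to\mathbb R$.

**Assumption 1.** *$\ell:\mathbb R_+\to\mathbb R_+$ is nondecreasing and lower semicontinuous, and $\ell(0)=0$.*

We set $\ell(y)=0$ for $y<0$, and write $h(b)=\inf_{x\ge0}f_b(x)$.

**Definition 1.** *GSVT is* exact *for $(g,\ell)$ if the infimum in (2) equals $\sum_i h(\sigma_i(\mathbf B))$ for every $\mathbf B\in\mathbb R^{m\times n}$.*

The matrix $\mathbf U\,\mathrm{Diag}(\mathbf x)\mathbf V^T$ with $\mathbf x\ge0$ has objective value $\sum_if_{\sigma_i(\mathbf B)}(x_i)$, so the infimum in (2) never exceeds $\sum_i h(\sigma_i(\mathbf B))$. When the scalar problems have minimizers, exactness says that every matrix (4) solves (2). If $g$ is nondecreasing, (3) may be restricted to $[0,b]$, and it has a minimizer there when $g$ is also lower semicontinuous.

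**Definition 2.** *A function $\ell$ satisfying Assumption 1 is* sigmoidal *if, for some $a\in[0,\infty]$, it is convex on $[0,a]$ and concave on $[a,\infty)$; the case $a=\infty$ means that $\ell$ is convex. Let $\psi:\mathbb R_+\to[0,\infty]$ be its right derivative and $\Gamma=\sup\psi$. For $0<\gamma<\Gamma$, let $p(\gamma)\le q(\gamma)\le\infty$ be the endpoints of the interval*

$$I_\gamma=\{y\ge0:\psi(y)>\gamma\}.$$

*A sigmoidal $\ell$ is* right-leaning *if $p+q$ is nondecreasing on $(0,\Gamma)$. A penalty $g$ is sigmoidal if $g-g(0)$ is.*

The set $I_\gamma$ is an interval because $\psi$ is nondecreasing on $[0,a)$ and nonincreasing on $[a,\infty)$. The function $\psi$ is finite except possibly at $a$, and

$$\ell(y)=\delta\,\mathbf 1_{y>a}+\int_0^y\psi(t)\,dt,\qquad y\ge0,\tag{5}$$

where $\delta=\ell(a+)-\ell(a)$, or $\delta=0$ if $a=\infty$. If $\delta>0$, then $\psi(a)=\infty$. A convex loss has $q\equiv\infty$ and so is right-leaning.

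Our main result is the following classification.

**Theorem 1.** *Let $\ell$ satisfy Assumption 1.*

*(1) GSVT is exact for $(g,\ell)$ for every penalty $g$ if and only if $\ell$ is convex.*

*(2) It is exact for every nondecreasing penalty if and only if $\ell$ is right-leaning.*

*(3) It is exact for every concave nondecreasing penalty if and only if $\ell$ is sigmoidal. In that case it is exact for every sigmoidal penalty.*

The "if" half of part (1) is the known result, and it contains the theorem of Lu et al. We prove Theorem 1 at the end of this section. We need three classical facts, for which see also Bhatia (1997).

**Lemma 1.** *Let $\mathbf B,\mathbf X\in\mathbb R^{m\times n}$ and $\mathbf A\in\mathbb R^{m\times m}$.*

*(a) (Mirsky 1960) The vector $|\boldsymbol\sigma(\mathbf B)-\boldsymbol\sigma(\mathbf X)|$ is weakly majorized by $\boldsymbol\sigma(\mathbf B-\mathbf X)$. Hence, for every convex nondecreasing $c:\mathbb R_+\to[0,\infty]$,*
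$$\sum_i c(|\sigma_i(\mathbf B)-\sigma_i(\mathbf X)|)\le\sum_i c(\sigma_i(\mathbf B-\mathbf X)).$$

*(b) (Mirsky 1960) $\sum_{i>r}\sigma_i(\mathbf B)=\min\{\|\mathbf B-\mathbf Z\|_*:\operatorname{rank}\mathbf Z\le r\}$ for every integer $r\ge0$.*

*(c) (Fan and Hoffman 1955) $\lambda_i((\mathbf A+\mathbf A^T)/2)\le\sigma_i(\mathbf A)$, where $\lambda_i$ is the $i$-th largest eigenvalue.*

We now rewrite (2) as an infimal convolution. Let $\mathcal F$ be the set of functions $\mathbb R_+^m\to[0,\infty]$ that are permutation invariant and nondecreasing in each coordinate. For $F,G\in\mathcal F$, put $\widehat F=F\circ\boldsymbol\sigma$ and

$$(F\square G)(\mathbf b)=\inf_{0\le\mathbf x\le\mathbf b}F(\mathbf x)+G(\mathbf b-\mathbf x),\qquad(\widehat F\square\widehat G)(\mathbf B)=\inf_{\mathbf X}\widehat F(\mathbf X)+\widehat G(\mathbf B-\mathbf X).$$

We use the first formula for functions of one variable as well. Both operations are commutative and associative. Moreover $F\square G\in\mathcal F$: if $0\le\mathbf b'\le\mathbf b$, replacing $\mathbf x$ by $\min(\mathbf x,\mathbf b')$ and $\mathbf b$ by $\mathbf b'$ increases neither term.

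Matrices of the form $\mathbf U\,\mathrm{Diag}(\mathbf x)\mathbf V^T$ show that $\widehat F\square\widehat G\le\widehat{F\square G}$. We call $F$ and $G$ *compatible* if equality holds.

For a scalar function $f$, write $f^\oplus(\mathbf x)=\sum_if(x_i)$, so that $f^\oplus\square k^\oplus=(f\square k)^\oplus$. Compatibility of $G$ and $\ell^\oplus$ reads

$$\inf_{\mathbf X}\ G(\boldsymbol\sigma(\mathbf X))+\sum_i\ell(\sigma_i(\mathbf X-\mathbf B))=\inf_{0\le\mathbf x\le\boldsymbol\sigma(\mathbf B)}G(\mathbf x)+\sum_i\ell(\sigma_i(\mathbf B)-x_i).\tag{6}$$

For $G=g^\oplus$ with $g\ge0$ nondecreasing, this is exactness of GSVT. We prove it for nonseparable penalties too.

**Theorem 2.** *Let $G\in\mathcal F$. Equality (6) holds for all $\mathbf B$ in each of the following cases:*

*(a) $\ell$ is sigmoidal, and $G$ is either finite and concave or equal to $g^\oplus$ with $g$ sigmoidal;*

*(b) $\ell$ is right-leaning.*

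*Any minimizer $\mathbf x^*$ of the right side then gives a minimizer $\mathbf U\,\mathrm{Diag}(\mathbf x^*)\mathbf V^T$ of the left side.*

Since $G$ may be infinite, case (b) allows upper bounds on the rank or on any unitarily invariant norm as constraints.

### Sigmoidal Losses

The shape of the infimal convolution of a convex and a concave function has been studied for numerical purposes (Bouillard, Faou, and Zavidovique 2016). We need the reverse direction.

**Proposition 1.** *Let $\ell$ be sigmoidal with $a<\infty$. Then $\ell=c\square k$, where $c:\mathbb R_+\to[0,\infty]$ is convex, $k:\mathbb R_+\to\mathbb R_+$ is concave, and both are nondecreasing and vanish at $0$.*

*Proof.* Let $c=\ell$ on $[0,a]$ and $c=\infty$ on $(a,\infty)$. For $b>a$, put $\phi_b(y)=\ell(y)-\psi(b)y$, and let $y_b$ minimize $\phi_b$ on $[0,a]$.

The function $\phi_b$ is convex on $[0,a]$. It is concave on $[a,\infty)$, where it attains its maximum at $b$. So it is nonincreasing on $[0,y_b]$, nondecreasing on $[y_b,b]$, and nonincreasing on $[b,\infty)$. Its increment over any interval is therefore at most $\lambda_b=\phi_b(b)-\phi_b(y_b)\ge0$. That is,

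$$\ell(y+t)\le\ell(y)+\lambda_b+\psi(b)t\qquad(y,t\ge0),\tag{7}$$

with equality at $(y,t)=(y_b,b-y_b)$.

Define $k(0)=0$ and $k(t)=\inf_{b>a}(\lambda_b+\psi(b)t)$ for $t>0$. This function is finite, nonnegative, nondecreasing and concave. By (7), $\ell\le c\square k$. Equality at $b\le a$ follows from the splitting $b=b+0$, and at $b>a$ from $b=y_b+(b-y_b)$. □

The next statement is a form of the Rotfel'd inequality for two nonseparable functions. It is proved in Section 1 of the supplementary material.

**Proposition 2.** *Any two finite concave functions in $\mathcal F$ are compatible.*

*Proof of Theorem 2(a).* First let $C=c^\oplus$ with $c:\mathbb R_+\to[0,\infty]$ convex and nondecreasing. Then $C$ is compatible with every $F\in\mathcal F$. Indeed, with $\mathbf b=\boldsymbol\sigma(\mathbf B)$ and $\mathbf x=\min(\boldsymbol\sigma(\mathbf X),\mathbf b)$, Lemma 1(a) gives

$$\widehat F(\mathbf X)+\widehat C(\mathbf B-\mathbf X)\ge F(\mathbf x)+C(\mathbf b-\mathbf x).$$

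This settles the cases in which $\ell$ or $g$ is convex.

In the remaining cases, Proposition 1 gives $G=C_1\square K_1$ and $L:=\ell^\oplus=C_2\square K_2$, where $C_1,C_2$ are as above and $K_1,K_2\in\mathcal F$ are finite and concave. (If $G$ is concave, take $K_1=G$, and let $C_1$ be $0$ at the origin and $\infty$ elsewhere. If $G=g^\oplus$, add the constant $mg(0)$ to $K_1$.) Then

$$\begin{aligned}\widehat G\square\widehat L&=\widehat{C_1}\square\widehat{C_2}\square\widehat{K_1}\square\widehat{K_2}\\&=\widehat{C_1}\square\widehat{C_2}\square\widehat{K_1\square K_2}\\&=(C_1\square C_2\square K_1\square K_2)\circ\boldsymbol\sigma=\widehat{G\square L}.\end{aligned}$$

The first and third equalities use the compatibility of $C_1$ and $C_2$ with all of $\mathcal F$. The second is Proposition 2. □

### Right-Leaning Losses

Lemma 1(a) matches the singular values of $\mathbf B$ and $\mathbf X$ in decreasing order. If the matching is left free and only positive parts are charged, the inequality extends to a larger class of losses.

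**Theorem 3.** *Let $\ell$ satisfy Assumption 1. The inequality*

$$\sum_{i=1}^m\ell(\sigma_i(\mathbf B-\mathbf X))\ \ge\ \min_{\pi}\sum_{i=1}^m\ell\big((\sigma_i(\mathbf B)-\sigma_{\pi(i)}(\mathbf X))_+\big),\tag{8}$$

*where $\pi$ ranges over permutations, holds for all $\mathbf B,\mathbf X\in\mathbb R^{m\times n}$ if and only if $\ell$ is right-leaning.*

The proof is in Section 2 of the supplementary material. It minimizes a trace function over an orbit of symmetric matrices. Bounds by permuted eigenvalue sums for such problems go back to Fiedler (1971) for the determinant, and were studied for trace functions by Drury (2004). We claim no novelty for that variational step (Lemma 2). The contribution of Theorem 3 is the exact class of losses for singular values, with no smoothness assumed.

*Proof of Theorem 2(b).* Given $\mathbf X$, let $\pi$ attain the minimum in (8), and put $x_i=\min\{\sigma_i(\mathbf B),\sigma_{\pi(i)}(\mathbf X)\}$. Then $G(\mathbf x)\le G(\boldsymbol\sigma(\mathbf X))$, and the right side of (8) equals $\sum_i\ell(\sigma_i(\mathbf B)-x_i)$. □

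*Proof of Theorem 1.* If $\ell$ is convex, Lemma 1(a) bounds the objective of (2) below by $\sum_if_{\sigma_i(\mathbf B)}(\sigma_i(\mathbf X))\ge\sum_ih(\sigma_i(\mathbf B))$. This gives sufficiency in part (1). Sufficiency in parts (2) and (3) is Theorem 2 with $G=(g-g(0))^\oplus$. Necessity in all three parts is proved in Section 3 of the supplementary material. □

Outside these classes, thresholding is still optimal up to a constant factor.

**Proposition 3.** *If $\ell$ satisfies Assumption 1 and $g\ge0$ is nondecreasing, then $\sum_ih(\sigma_i(\mathbf B))$ is at most twice the infimum in (2).*

*Proof.* The function $h=g\square\ell$ is nondecreasing and satisfies $h(x+y)\le g(x)+\ell(y)$. For $j=\lceil i/2\rceil$, Weyl's inequality gives $\sigma_i(\mathbf B)\le\sigma_j(\mathbf X)+\sigma_j(\mathbf B-\mathbf X)$. Apply $h$ and sum over $i$. Each $j$ occurs at most twice. □

## Algorithms

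We first solve the scalar problem (3), and then show how to handle weighted penalties.

### A General Solver to (3)

We keep the conditions that Lu et al. impose on $g$ and relax the quadratic loss.

**Assumption 2.** *$g$ is continuous, concave and nondecreasing on $\mathbb R_+$, and has a convex derivative on $(0,\infty)$. The loss $\ell$ is sigmoidal with $a>0$. Its restriction to $[0,a]$ has a continuous, concave, strictly increasing derivative $\chi$, and $\chi(0)=0$.*

We write $g'(0)=g'(0+)\in[0,\infty]$. Every loss in Table 1 except the power loss satisfies Assumption 2. For the power loss and concave $g$, the function $f_b$ is concave on $[0,b]$, so it suffices to compare $0$ and $b$.

**Algorithm 1:** A solver to (3) under Assumption 2

**Input:** $b>0$.

1. Set $d=\min(a,b)$ and $x_0=b$.
2. Iterate $x_{j+1}=b-\chi^{-1}(\min\{g'(x_j),\chi(d)\})$, and let $\hat x$ be the limit.
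3. Return a point of $\{0,\ b-d,\ \hat x\}$ at which $f_b$ is smallest.

**Proposition 4.** *Under Assumption 2, the sequence $\{x_j\}$ converges monotonically, and Algorithm 1 returns an element of $\mathbf{Prox}_{g,\ell}(b)$.*

The proof is in Section 4 of the supplementary material. For $\ell(y)=y^2/2$, step 2 becomes $x_{j+1}=(b-g'(x_j))_+$, the fixed point iteration of Lu et al. By Theorem 1(3), one SVD and at most $m$ runs of Algorithm 1 give a global minimizer of (2).

### Weighted Penalties

Consider the penalty $\sum_jw_jg(\sigma_j(\mathbf X))$, where $0\le w_1\le\dots\le w_m$ and $g\ge0$ is concave and nondecreasing. It includes the truncated nuclear norm and the weighted nuclear norm with nondecreasing weights.

**Corollary 1.** *For this penalty and a sigmoidal loss, the optimal value in (6) is*

$$\min_\pi\sum_iH_{i,\pi(i)},\qquad H_{ij}=\min_{0\le x\le\sigma_i(\mathbf B)}w_jg(x)+\ell(\sigma_i(\mathbf B)-x).$$

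*Proof.* By the rearrangement inequality, the penalty is $\widehat G$ with $G(\mathbf x)=\min_\pi\sum_iw_{\pi(i)}g(x_i)$. This function is concave and belongs to $\mathcal F$. Apply Theorem 2(a) and exchange the two minimizations. □

A global minimizer is thus obtained from one SVD, $m^2$ scalar problems and one linear assignment problem.

## Examples

### The Order of the Singular Values May Change

Let $g(x)=x/2$ and $\ell(y)=\min(y^2,1)/2$. The scalar solution is $(b-\frac12)_+$ for $b<\frac54$ and $0$ for $b>\frac54$. So $\mathbf{Prox}_{g,\ell}$ is not monotone: very large singular values are rejected as outliers.

For $\mathbf B=\mathrm{Diag}(2,1)$, Theorem 1 gives the minimizer $\mathrm{Diag}(0,\frac12)$, with value $\frac78$. The reformulations of Lu et al. and of Deng, Li, and Zhang impose $x_1\ge x_2$. Under that constraint the minimum of $f_2(x_1)+f_1(x_2)$ is $1$. Hence the order constraint must be dropped in (6).

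### The Losses in Table 1

For the truncated quadratic loss, $p(\gamma)+q(\gamma)=1+\gamma$. For the Andrews loss, $p+q\equiv\pi$. Both are right-leaning.

A nonconvex right-leaning loss is eventually constant (see the proof of Lemma 3). This excludes the last four rows of Table 1. For the Tukey loss, $p+q$ tends to $1$ as $\gamma\to0$ and to $2/\sqrt5<1$ as $\gamma\to\Gamma$, so it is excluded too. For these five losses, GSVT is exact with every sigmoidal penalty but fails for some nondecreasing penalty.

## Conclusions

We classified the losses for which a penalized matrix approximation problem is solved by thresholding each singular value separately. Convex, right-leaning and sigmoidal losses correspond exactly to lower bounded, nondecreasing and concave nondecreasing penalties. In particular, every loss in Table 1 can be combined with every concave nondecreasing rank surrogate at the cost of one SVD and $m$ scalar problems.

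The classification concerns whole classes of penalties. It remains open to describe the individual pairs $(g,\ell)$ for which GSVT is exact, and to find the best constant in Proposition 3.

# Supplementary Material

## 1 Proof of Proposition 2

Let $K_1,K_2\in\mathcal F$ be finite and concave. Fix $\mathbf B$ and $\mathbf X$, and put $\mathbf b=\boldsymbol\sigma(\mathbf B)$, $\mathbf x=\boldsymbol\sigma(\mathbf X)$ and $\mathbf y=\boldsymbol\sigma(\mathbf B-\mathbf X)$. For $S\subseteq\{1,\dots,m\}$, let $\mathbf b_S$ be obtained from $\mathbf b$ by setting the entries outside $S$ to zero and sorting in nonincreasing order. It suffices to find $S$ with

$$K_1(\mathbf b_S)+K_2(\mathbf b_{S^c})\le K_1(\mathbf x)+K_2(\mathbf y),\tag{S1}$$

because the left side is at least $(K_1\square K_2)(\mathbf b)$.

For a sorted vector $\mathbf v$, write $\tau_r(\mathbf v)=\sum_{i>r}v_i$. Lemma 1(b) and the triangle inequality give

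$$\tau_{r+s}(\mathbf b)\le\tau_r(\mathbf x)+\tau_s(\mathbf y)\qquad(r,s\ge0).\tag{S2}$$

*Step 1: linear weights.* Let $0\le\alpha_1\le\dots\le\alpha_m$ and $0\le\beta_1\le\dots\le\beta_m$. Merge the two lists, keeping the order within each, into $\omega_1\le\dots\le\omega_{2m}$. Let $S$ be the set of positions $j\le m$ occupied by entries of $\boldsymbol\alpha$. Put $r(t)=\#\{i:\alpha_i\le t\}$ and $s(t)=\#\{i:\beta_i\le t\}$. By (S2),

$$\begin{aligned}\langle\boldsymbol\alpha,\mathbf b_S\rangle+\langle\boldsymbol\beta,\mathbf b_{S^c}\rangle&=\sum_{j=1}^m\omega_jb_j=\int_0^\infty\tau_{r(t)+s(t)}(\mathbf b)\,dt\\&\le\int_0^\infty\big(\tau_{r(t)}(\mathbf x)+\tau_{s(t)}(\mathbf y)\big)\,dt=\langle\boldsymbol\alpha,\mathbf x\rangle+\langle\boldsymbol\beta,\mathbf y\rangle.\end{aligned}$$

*Step 2: a random set.* Consider the $2m$ quantities

$$\tau_r(\mathbf b_S)-\tau_r(\mathbf x),\qquad\tau_r(\mathbf b_{S^c})-\tau_r(\mathbf y),\qquad0\le r<m.$$

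A nonnegative combination of $\tau_0,\dots,\tau_{m-1}$ has the form $\langle\boldsymbol\alpha,\cdot\rangle$ with $\boldsymbol\alpha$ as in Step 1. So every convex combination of these quantities is nonpositive for some $S$. By the minimax theorem for finite games, there is a random set $S$ for which all of them have nonpositive expectation.

*Step 3: concavity.* The vector $\mathbf v=\mathbb E\,\mathbf b_S$ is sorted and satisfies $\tau_r(\mathbf v)\le\tau_r(\mathbf x)$ for all $r$. Add $\tau_0(\mathbf x)-\tau_0(\mathbf v)$ to its first entry. The resulting vector $\mathbf v'\ge\mathbf v$ majorizes $\mathbf x$, so $\mathbf x$ is a convex combination of permutations of $\mathbf v'$. Hence

$$K_1(\mathbf x)\ge K_1(\mathbf v')\ge K_1(\mathbf v)\ge\mathbb E\,K_1(\mathbf b_S).$$

In the same way $K_2(\mathbf y)\ge\mathbb E\,K_2(\mathbf b_{S^c})$. Adding the two bounds shows that some $S$ satisfies (S1). □

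## 2 Proof of Theorem 3

### 2.1 Minimization over an Orbit

**Lemma 2.** *Let $f$ be $C^1$ on an open interval $J$, and suppose that $f'$ takes no value more than twice. Whenever $u<v$ and $f'(u)=f'(v)$, suppose that $f$ is $C^2$ near $u$ and $v$ and that $f''(u)+f''(v)<0$. If $\mathbf B,\mathbf X$ are real symmetric matrices with all $\lambda_i(\mathbf B)-\lambda_j(\mathbf X)\in J$, then*

$$\operatorname{Tr}f(\mathbf B-\mathbf X)\ge\min_\pi\sum_if(\lambda_i(\mathbf B)-\lambda_{\pi(i)}(\mathbf X)).$$

*Proof.* For every orthogonal $\mathbf Q$, the spectrum of $\mathbf B-\mathbf Q\mathbf X\mathbf Q^T$ lies in $[\lambda_m(\mathbf B)-\lambda_1(\mathbf X),\lambda_1(\mathbf B)-\lambda_m(\mathbf X)]\subset J$. By compactness, we may assume that $\mathbf X$ minimizes the left side among its orthogonal conjugates. It suffices to show that $\mathbf X$ commutes with $\mathbf Y=\mathbf B-\mathbf X$.

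For skew-symmetric $\boldsymbol\Omega$, put

$$\mathbf Y_t=\mathbf B-e^{t\boldsymbol\Omega}\mathbf Xe^{-t\boldsymbol\Omega}=\mathbf Y-t[\boldsymbol\Omega,\mathbf X]+O(t^2).$$

The gradient of $\operatorname{Tr}f$ at $\mathbf Y$ is $\mathbf D=f'(\mathbf Y)$ (Lewis 1996). Minimality gives $0=\operatorname{Tr}(\mathbf D[\boldsymbol\Omega,\mathbf X])=\operatorname{Tr}(\boldsymbol\Omega[\mathbf X,\mathbf D])$ for all such $\boldsymbol\Omega$. Since $[\mathbf X,\mathbf D]$ is skew-symmetric, it vanishes.

Every eigenspace of $\mathbf D$ is therefore invariant under $\mathbf X$, $\mathbf Y$ and $\mathbf B$. A matrix $\boldsymbol\Omega$ supported on one eigenspace does not affect the others. So we may work in a single eigenspace and assume $\mathbf D=\gamma\mathbf I$.

Now $\mathbf Y$ has at most two distinct eigenvalues. If it has one, we are done. Otherwise choose an orthonormal basis in which

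$$\mathbf Y=\begin{bmatrix}u\mathbf I&0\\0&v\mathbf I\end{bmatrix},\quad\mathbf X=\begin{bmatrix}\mathbf X_1&\mathbf Z\\\mathbf Z^T&\mathbf X_2\end{bmatrix},\quad\text{and take}\quad\boldsymbol\Omega=\begin{bmatrix}0&\mathbf Z\\-\mathbf Z^T&0\end{bmatrix}.$$

The diagonal blocks of $[\boldsymbol\Omega,\mathbf X]$ are $2\mathbf Z\mathbf Z^T$ and $-2\mathbf Z^T\mathbf Z$. To first order, a multiple eigenvalue of a symmetric matrix splits according to the compression of the perturbation to its eigenspace (Kato 1995, Chapter II). So the eigenvalues of $\mathbf Y_t$ are

$$u-2t\lambda_i(\mathbf Z\mathbf Z^T)+o(t),\qquad v+2t\lambda_j(\mathbf Z^T\mathbf Z)+o(t).$$

As $\operatorname{Tr}\mathbf Y_t$ is constant, we may replace $f(y)$ by $f(y)-\gamma y$, whose derivative vanishes at $u$ and $v$. Taylor's formula and $\|\mathbf Z\mathbf Z^T\|_F=\|\mathbf Z^T\mathbf Z\|_F$ give

$$\operatorname{Tr}f(\mathbf Y_t)-\operatorname{Tr}f(\mathbf Y)=2t^2\big(f''(u)+f''(v)\big)\|\mathbf Z\mathbf Z^T\|_F^2+o(t^2).$$

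Minimality forces $\mathbf Z=0$, so $\mathbf X$ and $\mathbf Y$ commute. □

### 2.2 Approximation of Right-Leaning Losses

**Lemma 3.** *Let $\ell$ be right-leaning and not convex. For all sufficiently large $R$, it is the pointwise limit on $J=(-R,R)$ of functions satisfying the hypotheses of Lemma 2.*

*Proof.* The intervals $I_\gamma$ are nested, so $q$ is nonincreasing. Suppose that $q(\gamma)=\infty$ for some $\gamma$. Since $p$ is finite and $p+q$ is nondecreasing, we get $q\equiv\infty$. Then $\psi$ is nondecreasing, hence finite, and (5) shows that $\ell$ is convex. This is excluded, so $q$ is finite.

For any fixed $\gamma_0$, the monotonicity of $q$ and of $p+q$ now gives $q\le p(\gamma_0)+q(\gamma_0)$ on all of $(0,\Gamma)$. Thus $q$ is bounded, and $\ell$ is eventually constant.

*Step 1: bounding the slope.* For $0<N<\Gamma$, put $q_N=q+\delta/N$, with $\delta$ as in (5), and

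$$\ell_N(y)=\int_0^N\big[(y-p(\gamma))_+-(y-q_N(\gamma))_+\big]\,d\gamma.$$

This vanishes for $y\le0$. For $y>0$, Fubini's theorem gives

$$\ell_N(y)=\int_0^y\min\{\psi(t),N\}\,dt+\int_0^N\min\{(y-q(\gamma))_+,\delta/N\}\,d\gamma.$$

As $N\uparrow\Gamma$, the first term tends to $\int_0^y\psi$. The second vanishes if $\delta=0$. If $\delta>0$, then $\Gamma=\infty$ and $q(\gamma)\downarrow a$ as $\gamma\to\infty$, so the second term tends to $\delta\mathbf 1_{y>a}$. By (5), $\ell_N\to\ell$ pointwise.

Fix $N_0\in(0,\Gamma)$ and any $R>\sup q+\delta/N_0$. It remains to approximate $\ell_N$ uniformly for each $N\in[N_0,\Gamma)$.

*Step 2: smoothing.* On $(0,N)$, put $s=p+q_N$ and $z=\inf q_N$. The function $q_N$ is nonincreasing with values in $[z,R]$. The function $s$ is nondecreasing with values in $[0,2z]$, because $s(\gamma)\le s(\gamma')\le2q_N(\gamma')$ for $\gamma'\ge\gamma$. Also $z>0$, since otherwise $q_N\equiv0$ and $\ell\equiv0$.

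Given $\varepsilon>0$, choose smooth bijections $\tilde s:[0,N]\to[0,2z]$ and $\tilde q:[0,N]\to[z,R]$ with

$$\tilde s'>0,\qquad\tilde q'<0,\qquad\|\tilde s-s\|_{L^1}\le\varepsilon,\qquad\|\tilde q-q_N\|_{L^1}\le\varepsilon.$$

To construct them, reset each function to the required end values near $0$ and $N$, mollify, and take a convex combination that gives small weight to the affine bijection with those end values.

Put $\tilde p=\tilde s-\tilde q$. It maps $[0,N]$ onto $[-R,z]$, and $\tilde p'>-\tilde q'>0$. Define

$$f(y)=\int_0^N\big[(y-\tilde p(\gamma))_+-(y-\tilde q(\gamma))_+\big]\,d\gamma.$$

Then $|f-\ell_N|\le3\varepsilon$. Moreover $f'=\tilde p^{-1}$ on $(-R,z]$ and $f'=\tilde q^{-1}$ on $[z,R)$. Thus $f$ is $C^1$, it is smooth away from $z$, and $f'$ takes no value more than twice. If $u<v$ and $f'(u)=f'(v)=\gamma$, then $u<z<v$ and

$$f''(u)+f''(v)=\frac1{\tilde p'(\gamma)}+\frac1{\tilde q'(\gamma)}<0.\qquad\square$$

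### 2.3 Completion of the Proof

Let $\ell$ be right-leaning. If it is convex, (8) follows from Lemma 1(a). Otherwise, Lemmas 2 and 3 show that the conclusion of Lemma 2 holds with $f=\ell$ for all symmetric $\mathbf B,\mathbf X$. Pointwise convergence is enough here, since for fixed matrices only finitely many values of $f$ occur.

For rectangular matrices, orthogonal invariance lets us assume $\mathbf B=[\mathrm{Diag}(\mathbf b)\ \ 0]$ with $\mathbf b=\boldsymbol\sigma(\mathbf B)$. Let $\mathbf X_0$ and $\mathbf Y_0$ be the symmetric parts of the leading $m\times m$ blocks of $\mathbf X$ and $\mathbf B-\mathbf X$. Then $\mathbf X_0+\mathbf Y_0=\mathrm{Diag}(\mathbf b)$. Deleting columns does not increase singular values, so Lemma 1(c) gives $\lambda_i(\mathbf X_0)\le\sigma_i(\mathbf X)$ and $\lambda_i(\mathbf Y_0)\le\sigma_i(\mathbf B-\mathbf X)$. Since $\ell$ is nondecreasing on $\mathbb R$,

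$$\sum_i\ell(\sigma_i(\mathbf B-\mathbf X))\ge\operatorname{Tr}\ell(\mathbf Y_0)\ge\min_\pi\sum_i\ell(b_i-\lambda_{\pi(i)}(\mathbf X_0))\ge\min_\pi\sum_i\ell(b_i-\sigma_{\pi(i)}(\mathbf X)).$$

This is (8), because $\ell$ vanishes on the negative axis.

Conversely, suppose that (8) holds. The proof of Theorem 2(b) shows that GSVT is exact for every nondecreasing penalty. Section 3.3 below, which does not use Theorem 3, then shows that $\ell$ is right-leaning. □

## 3 Proof of Necessity in Theorem 1

All three parts use rank one perturbations of $2\times2$ matrices. A test of this kind is known to show that the Rotfel'd inequality forces concavity (Bourin and Lee 2012).

**Lemma 4.** *Suppose that $g\ge0$, $g(0)=0$, and GSVT is exact for $(g,\ell)$. If $0\le y_1\le b_1\le y_2\le b_2$ and $T=b_1+b_2-y_1-y_2$, then*

$$h(b_1)+h(b_2)\le g(T)+\ell(y_1)+\ell(y_2).\tag{S3}$$

*Proof.* Let $\mathbf B=\mathrm{Diag}(b_1,b_2)$ and $\mathbf X=T\mathbf w\mathbf w^T$, where $\mathbf w\in\mathbb R^2$ is a unit vector. For $\mathbf w=(1,0)^T$, the largest eigenvalue of $\mathbf B-\mathbf X$ is $b_2\ge y_2$. For $\mathbf w=(0,1)^T$, it is $\max\{b_1,y_1+y_2-b_1\}\le y_2$. By continuity it equals $y_2$ for some $\mathbf w$, and the trace shows that the other eigenvalue is $y_1$. Pad both matrices with zeros to size $m\times n$ and apply Definition 1, using $h(0)=0$. □

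### 3.1 Arbitrary Penalties

Suppose that GSVT is exact for every penalty. Let $0\le u<v$ and $\mu=(u+v)/2$. Take $g=0$ on $\{0,2\mu\}$ and $g=\ell(\mu)$ elsewhere. Then $h(\mu)=h(3\mu)=\ell(\mu)$. With $(y_1,b_1,y_2,b_2)=(u,\mu,v,3\mu)$ we have $T=2\mu$, and (S3) reads $2\ell(\mu)\le\ell(u)+\ell(v)$. A monotone midpoint convex function is convex. □

### 3.2 Concave Penalties

Suppose that $\ell$ is not sigmoidal. We construct a concave nondecreasing penalty that violates (S3). By the slope of an interval we mean the slope of the chord of $\ell$ over it.

*Step 1: an oscillation.* Let $a=\sup\{t:\ell\text{ is convex on }[0,t]\}$, which is finite. Assumption 1 makes $\ell$ left continuous, so it is convex on $[0,a]$. It is not concave on $(a,\infty)$, since otherwise $\ell(a)\le\ell(a+)$ would make it concave on $[a,\infty)$.

Hence there are adjacent compact intervals $J_3,J_4\subset(a,\infty)$, in this order, with slopes $s_3<s_4$. Since $\ell$ is not convex on $[0,\min J_3]$, that interval contains adjacent intervals $J_1,J_2$, in this order, with slopes $s_1>s_2$. Let $J$ be one of $J_2,J_3$ with the smaller slope. Choose $\gamma$ with

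$$0\le\min(s_2,s_3)<\gamma<\min(s_1,s_4).$$

The increments of $\phi(y)=\ell(y)-\gamma y$ over $J_1$, $J$ and $J_4$ are positive, negative and positive. Let $b_1$ be one of $\max J_1$ and $\min J$ with the larger value of $\phi$, and let $b_2=\max J_4$. By lower semicontinuity, $\phi$ has a minimizer $y_1$ on $[0,b_1]$ and a minimizer $y_2$ on $[b_1,b_2]$. Write $\phi_i=\phi(y_i)$. The signs of the three increments give

$$\varepsilon:=\min\{\phi(b_1)-\max(\phi_1,\phi_2),\ \phi(b_2)-\phi_2\}>0.$$

*Step 2: the penalty.* Put $\lambda=(\phi_2-\phi_1)_++\varepsilon$ and $g(x)=\gamma x+\lambda\mathbf 1_{x>0}$. This penalty is concave and nondecreasing, and

$$h(b)=\gamma b+\min\Big\{\phi(b),\ \lambda+\min_{[0,b]}\phi\Big\}.$$

By the choice of $\varepsilon$,

$$\lambda+\phi_1=\max(\phi_1,\phi_2)+\varepsilon\le\phi(b_1),\qquad\lambda+\min(\phi_1,\phi_2)=\phi_2+\varepsilon\le\phi(b_2).$$

Since $T=b_1+b_2-y_1-y_2>0$, it follows that

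$$h(b_1)+h(b_2)=\gamma(b_1+b_2)+\lambda+\phi_1+\phi_2+\varepsilon=g(T)+\ell(y_1)+\ell(y_2)+\varepsilon.$$

This violates (S3). □

**Remark:** The jump of $g$ at $0$ is not essential. The penalties $\gamma x+\lambda(1-e^{-x/\eta})$ increase to $g$ as $\eta\downarrow0$. On a compact interval, the minima of an increasing family of lower semicontinuous functions converge to the minimum of the limit. So (S3) also fails for small $\eta$, with a smooth concave penalty whose derivative is convex.

### 3.3 Nondecreasing Penalties

Suppose that GSVT is exact for every nondecreasing penalty. By Section 3.2, $\ell$ is sigmoidal. Assume that it is not right-leaning. Then there are $0<\gamma_1<\gamma_2<\Gamma$ and a real number $s$ with

$$p_2+q_2<s<p_1+q_1,$$

where $p_i=p(\gamma_i)$ and $q_i=q(\gamma_i)$. Note that $p_1\le p_2\le q_2\le q_1$. Put $S(u)=\ell(u)+\ell(s-u)$, and let $\eta>0$ be small.

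The interval $[p_1-\eta,p_1)$ misses $I_{\gamma_1}$. The interval $[s-p_1,s-p_1+\eta]$ lies in $I_{\gamma_1}$, because $p_1\le q_2<s-p_1<q_1$. By (5),

$$\ell(p_1)-\ell(p_1-\eta)\le\gamma_1\eta<\ell(s-p_1+\eta)-\ell(s-p_1).$$

Thus $S(p_1)<S(p_1-\eta)$.

Next, $s-p_2-\eta>q_2$, so

$$\ell(s-p_2)-\ell(s-p_2-\eta)\le\gamma_2\eta<\ell(p_2+\eta)-\ell(p_2).$$

The strict inequality follows from (5) if $p_2<q_2$, and from $\psi(p_2)>\gamma_2$ if $I_{\gamma_2}=\{p_2\}$. Thus $S(p_2)<S(p_2+\eta)$. We may also assume $p_2+\eta\le s/2$.

Let $y_1$ be one of $p_1,p_2$ with the smaller value of $S$, and put

$$b_1=p_2+\eta,\qquad y_2=s-y_1,\qquad b_2=s-p_1+\eta.$$

These points are ordered as in Lemma 4, with $T=p_2-p_1+2\eta$. Let $\lambda=\max_{i=1,2}\{\ell(b_i)-\ell(b_i-T)\}$, so that $0\le\lambda\le\ell(b_2)$. Since $b_1-T=p_1-\eta$ and $b_2-T=s-p_2-\eta$,

$$\ell(y_1)+\ell(y_2)=S(y_1)<\min\{S(p_1-\eta),S(p_2+\eta)\}=\ell(b_1)+\ell(b_2)-\lambda.\tag{S4}$$

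Define a nondecreasing penalty by $g(0)=0$, $g=\lambda$ on $(0,T]$, and $g=\ell(b_2)$ on $(T,\infty)$. For $0<x\le T$ we have $f_{b_i}(x)\ge\lambda+\ell(b_i-T)\ge\ell(b_i)$. For $x>T$ we have $f_{b_i}(x)\ge\ell(b_2)\ge\ell(b_i)$. Hence $h(b_i)=f_{b_i}(0)=\ell(b_i)$, and (S3) contradicts (S4). □

## 4 Convergence Analysis of Algorithm 1

We prove Proposition 4. The map $M(x)=b-\chi^{-1}(\min\{g'(x),\chi(d)\})$ is continuous and nondecreasing, and it sends $[b-d,b]$ into itself. Starting from $x_0=b$, the iterates are therefore nonincreasing and stay above every fixed point of $M$. So they converge to its largest fixed point $\hat x$.

Let $x^*\in[0,b]$ minimize $f_b$. The function $f_b$ is concave on $[0,b-d]$. Hence, if $x^*\le b-d$, one of $0$ and $b-d$ is a minimizer too.

Now let $x^*>b-d$. On $(b-d,b]$, the derivative $D(x)=g'(x)-\chi(b-x)$ of $f_b$ is convex, and its zeros are exactly the fixed points of $M$ in that interval. Since $D(b)=g'(b)\ge0$, minimality gives $D(x^*)=0$, even when $x^*=b$. Thus $x^*\le\hat x$ and $D(\hat x)=0$. By convexity, $D\le0$ on $[x^*,\hat x]$. So $f_b(\hat x)\le f_b(x^*)$, and $\hat x$ is a minimizer. □
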